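\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Msumu}{M_{\mathrm{sum},u}}
\newcommand{\cK}{\mathcal K}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cp}{cap}

\begin{document}

\title{Arbitrary noise acts on the memory of a linear recurrent network by deleting eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The memory of a linear recurrent network is determined under arbitrary additive noise, with any number of pathways, any correlations in space and time, and any intensity. We prove that such noise acts by deleting eigenvalues. If the input weights have a random component, the memory function agrees with that of a smaller network, whose eigenvalues are selected by maximizing a product of two principal minors. For typical networks with $N$ nodes and spectral radius $\rho$, the error summed over all delays is $O(\sqrt{N\log N/(1-\rho)})$, uniformly in the noise. Two laws follow for large networks. First, for noises with regular spectra the selection becomes an electrostatic problem, which involves only the supports of the spectra and gives the whole forgetting curve. Second, a stationary noise on a pathway of its own is harmless if and only if its linear prediction error decays faster than every exponential.

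\begin{description}
\item[Keywords] noise, memory function, RNN, eigenvalues, potential theory.
\end{description}
\end{abstract}

\maketitle

\textit{Introduction}.---A physical system that stores a signal is also driven by much that it was not meant to store. A cortical circuit receives the activity of other areas, and a device receives drift, hum and thermal fluctuations. These disturbances are correlated in time and across nodes, and they seldom arrive on the wire that carries the signal.

In a recurrent neural network (RNN), storage is measured by the memory function (MF) and by its sum over delays, the memory capacity (MC)~\cite{jaeger,dambre}. A generic linear RNN with $N$ nodes and no noise has MC equal to $N$~\cite{jaeger,gonon,ballarin}. Analytical work on noisy networks has mostly assumed white noise that is independent from node to node~\cite{white,ganguli,couillet}. Recent studies give a general lower bound on the MF~\cite{haruna} and optimize the input encoding~\cite{cui}. Competition between input channels has been examined in Refs.~\cite{hermans,jungling}.

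The closest work is that of Guan, Kubota, Kuniyoshi and Nakajima~\cite{guan}, who allowed arbitrary temporal correlation. For a scalar noise with exactly the same weights as the input, they expressed the MF through the eigenvalues of the network and the autocorrelation of the noise. They found that the power spectral density (PSD) fixes the loss in a large network, and that some spectra are harmless at every intensity. They left noise from other pathways as an open problem. In that case the weights no longer cancel from the MF, which involves the inverse of a sum of two noncommuting matrices, typically with exponentially large condition numbers.

In this paper, we solve that problem for arbitrary noise. We show that the formula of Ref.~\cite{guan} remains valid, up to an error much smaller than $N$, once some eigenvalues are removed from it, and we identify those eigenvalues. We then compute the limiting MF for colored noises and characterize the noises that are harmless.

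\textit{Methods}.---We study the stationary state of
\begin{equation}
x_{t+1}=Wx_t+w\,(u_{t+1}+v_{t+1})+\eta_{t+1},
\end{equation}
with $x_t,\eta_t\in\mathbb R^N$ and $N\ge2$. The processes $u$, $v$ and $\eta$ are centered, weakly stationary and mutually uncorrelated at all lags. The input $u$ is white with unit variance. The \emph{shared noise} $v$ is the noise of Ref.~\cite{guan}. It has variance $r$ and spectral measure $\mu$ on the unit circle $\mathbb T$. Its PSD $S$ is the density of the absolutely continuous part of $\mu$ with respect to $m=d\theta/2\pi$. The \emph{external noise} $\eta$ is otherwise arbitrary. With $\langle\cdot\rangle$ denoting the stationary average at fixed weights, the MF and MC are
\begin{align}
M[u_{t-\tau}]&=1-\min_{w_{\rm out}}\langle(w_{\rm out}^\top x_t-u_{t-\tau})^2\rangle,\\
\Msumu&=\sum_{\tau\ge0}M[u_{t-\tau}].
\end{align}

Let $W=V\diag(\lambda_i)V^{-1}$ have distinct eigenvalues with $|\lambda_i|\le1-\gamma$, where $0<\gamma<1$. The external noise enters the MF only through
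\begin{equation}
R=\mathrm{Cov}\Big(V^{-1}\sum_{\tau\ge0}W^\tau\eta_{t-\tau}\Big).
\end{equation}
We allow $R$ to be any positive semidefinite matrix, so noise in the readout is also covered.

The input weights are $w=\bar w+\xi$, where $\bar w$ is arbitrary. The entries of $\xi$ are i.i.d., either standard Gaussian or uniform on $[-1,1]$. They are drawn after $W$, $R$, $\mu$ and $\bar w$ are fixed. Since the scale of $w$ can be absorbed into $R$, a large $\bar w$ describes designed weights with a small random error. We fix a number $L$ such that $e^L$ is at least each of
\begin{equation}
N,\ \|V\|,\ \|V^{-1}\|,\ |\bar w|,\ r,\ \frac4\gamma,\ \max_{i\ne k}\frac2{|\lambda_i-\lambda_k|}.
\label{eq:L}
\end{equation}
Typically $L=O(\log N)$. In particular, the eigenvector condition number and the inverse gaps are polynomial in $N$, with high probability, after any matrix of bounded norm receives a Gaussian perturbation of inverse polynomial size~\cite{banks}.

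For a measure $\mu$ on $\mathbb T$ define
\begin{equation}
(\Gamma_\mu)_{ik}=\int\frac{d\mu(z)}{(z-\lambda_i)\overline{(z-\lambda_k)}},
\end{equation}
and put $\Gamma=\Gamma_m$, so that $\Gamma_{ik}=1/(1-\lambda_i\bar\lambda_k)$. We write $X[J]$ for the principal submatrix on $J\subset[N]=\{1,\dots,N\}$. An empty determinant equals $1$. The network that keeps only the modes in $J$ and has no external noise has the MF
\begin{equation}
M_J(\tau)=h_\tau^*\big(\Gamma[J]+\Gamma_\mu[J]\big)^{-1}h_\tau,\quad h_\tau=(\lambda_i^\tau)_{i\in J}.
\label{eq:MJ}
\end{equation}
This is Eq.~(3) of Ref.~\cite{guan}, written for complex modes and an infinite past.

\textit{Results}.---First, we treat a network of finite size. To each set of modes we assign the weight
\begin{equation}
F(I)=\det\Gamma[I]\,\det R[I^c].
\end{equation}
It is the covariance determinant of a state in which the modes in $I$ receive only the input and the others receive only the external noise. We call $J$ \emph{$T$-optimal} if $F(J)\ge e^{-T}\max_IF(I)$.

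\begin{theorem}[Deletion law]\label{th:main}
There is an absolute constant $K$ with the following property. For all $W$, $R$, $\mu$ and $\bar w$ as above, all $T\ge0$ and every $T$-optimal set $J$,
\begin{equation}
\sum_{\tau\ge0}\big|M[u_{t-\tau}]-M_J(\tau)\big|\le K\sqrt{\frac{NL+T}{\gamma}}
\label{eq:main}
\end{equation}
with probability at least $1-N^{-2}$ over $\xi$.
\end{theorem}

The right side does not involve $R$. For $T=0$ and $L=O(\log N)$, it is $o(N)$ whenever $\gamma\gg(\log N)/N$. This range is optimal up to the logarithm (Sec.~7 of the Supplementary material). When $v=0$, the MC is the number $|J|$ of surviving modes, up to the same error.

The theorem has two immediate consequences. Let
\begin{equation}
g(z,z')=\log\left|\frac{1-z\bar z'}{z-z'}\right|
\end{equation}
be the Green function of the unit disk. Put $Q_{ik}=g(\lambda_i,\lambda_k)$ for $i\ne k$, and $Q_{ii}=L+\log(1-|\lambda_i|^2)$.

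\begin{corollary}\label{cor}
Each statement below holds with probability at least $1-2N^{-2}$.

(i) If $s^{-1}R\le R'\le sR$ with $s\ge1$, the MFs under $R$ and $R'$ differ by $O(\sqrt{N(L+\log s)/\gamma})$ in $\ell^1$.

(ii) If $v=0$, then $\Msumu=\sum_ia_i+O(\sqrt{NL/\gamma})$, where $a\in[0,1]^N$ is any solution of
\begin{equation}
\begin{gathered}
a_i=\big[(1+\Omega_aR\,\Omega_a)^{-1}\big]_{ii},\\
\Omega_a=\diag\big(e^{(Qa)_i-L/2}\big).
\end{gathered}
\label{eq:mf}
\end{equation}
A solution always exists.
\end{corollary}

By (i), insensitivity to intensity is a property of \emph{every} external noise. If $\gamma$ is fixed and $L=o(N)$, the intensity must change exponentially in $N$ before a positive fraction of the memory is affected. Part (ii) replaces a search over $2^N$ sets by $N$ equations.

The proof occupies Secs.~1--4 of the Supplementary material. Averaging over $\xi$ turns the determinant of the state covariance into $\sum_IF(I)$, up to a controlled factor. The modes in $I$ then repel one another like charges, and the repulsion confines $I$ near one configuration for every $R$. An estimate on Hankel operators converts this rigidity into Eq.~(\ref{eq:main}).

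Second, we evaluate the optimal set for large networks. We call a sequence of networks, one for each $N$, \emph{convergent} if $\gamma$ is fixed, $L=o(N)$, the measures $N^{-1}\sum_i\delta_{\lambda_i}$ converge weakly to a measure $\sigma$, and
\begin{equation}
\lim_{t\to0}\limsup_{N\to\infty}\frac1{N^2}\sum_{i\ne k}\log^+\frac t{|\lambda_i-\lambda_k|}=0.
\label{eq:ui}
\end{equation}
Ring networks and dense random networks are convergent (Sec.~7). We fix $\mu$ and $d\ge0$, and take
\begin{equation}
\eta_t=\sum_{j=1}^dw_jv^{(j)}_t.
\label{eq:paths}
\end{equation}
The $w_j$ are independent weight vectors of the same kind as $w$. The scalar noises $v^{(j)}$ are mutually uncorrelated, with spectral measures $r_j\mu_j$. Here $\mu_j$ is a fixed probability measure with support $E_j$, and $\log r_j=o(N)$.

We call $\mu_j$ \emph{regular} if the logarithmic capacity $\cp E_j$ is positive and $\max_{E_j}|h|\le e^{o(n)}\|h\|_{L^2(\mu_j)}$ uniformly over polynomials $h$ of degree at most $n$. This holds if $E_j$ is a finite union of bands on which the PSD is positive almost everywhere~\cite[Secs.~3.2 and 4.1]{stahl}.

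Write $\mathcal I(\nu)=-\iint\log|z-z'|\,d\nu\,d\nu$ and $\|\nu\|_g^2=\iint g\,d\nu\,d\nu$, and let $|\nu|$ be the mass of a positive measure. For a decomposition $\sigma=\sigma_0+\dots+\sigma_d$ into positive measures, define
\begin{equation}
\begin{gathered}
\mathcal E=\|\sigma_0\|_g^2+\sum_{j=1}^d\mathcal G_{E_j}(\sigma_j),\\
\mathcal G_E(\sigma')=\min_{\nu\ge0\text{ on }E,\ |\nu|=|\sigma'|}\mathcal I(\sigma'-\nu).
\end{gathered}
\end{equation}
Thus each source is a grounded conductor shaped like the support of its spectrum, and the eigenvalues are a charge to be divided among the sources.

\begin{theorem}[Electrostatic law]\label{th:es}
Let the networks be convergent and $\mu_1,\dots,\mu_d$ regular. Then $\mathcal E$ attains its minimum, and all minimizers have the same $\sigma_0$. For $z\in\mathbb T$ and $s\ge0$ put
\begin{align}
p(z)&=\int\frac{1-|\lambda|^2}{|z-\lambda|^2}\,d\sigma_0(\lambda),\label{eq:p}\\
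\mathcal M(s)&=\int_{\{p>s\}}\frac{dm}{1+S}.\label{eq:curve}
\end{align}
Then, in probability, $s\mapsto M[u_{t-\lfloor sN\rfloor}]$ converges to $\mathcal M$ in $L^1(0,\infty)$, and
\begin{equation}
\frac{\Msumu}N\to\int\frac{p}{1+S}\,dm.
\label{eq:mc}
\end{equation}
\end{theorem}

Each frequency $z$ of the input is therefore kept for $Np(z)$ steps, with quality $1/(1+S(z))$. External noise sets the duration, through the support of its spectrum alone. Shared noise sets the quality, through its PSD. For $d=0$, Eq.~(\ref{eq:mc}) is a Szeg\H{o} limit of the kind known for rational bases~\cite{ninness,strouse}. If $\sigma$ is also rotation invariant, then $p=1$ and we recover the PSD formula of Ref.~\cite{guan}.

Narrow bands show how differently the two kinds of noise act. Let $d=1$, $v=0$ and $E_1=\{e^{i\theta}:|\theta|\le b\}$. As $b\to0$, the limiting fraction of the MC that is lost satisfies
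\begin{equation}
1-|\sigma_0|\sim\frac{U_*}{\log(1/b)}.
\label{eq:narrow}
\end{equation}
Here $U_*=\log(1/\rho)$ for a ring of spectral radius $\rho$, and $U_*=\log(1/\rho)+1/2$ for a dense random network. The same noise on the shared pathway costs at most $b/\pi$. Theorem~\ref{th:es} and Eq.~(\ref{eq:narrow}) are proved in Sec.~5.

Finally, we characterize harmless noise, with no regularity assumption. Let $\epsilon_n$ be the mean squared error of the best linear prediction of a process with spectral measure $\mu_1$ from its $n$ previous values.

\begin{theorem}[Harmless noise]\label{th:harm}
Let the networks be convergent, $v=0$ and $d=1$, and let $\mu_1$ be arbitrary. Then $\Msumu/N\to1$ in probability if and only if $\epsilon_n^{1/n}\to0$.
\end{theorem}

The criterion depends on neither the network nor the intensity. It holds whenever $\cp E_1=0$. It fails whenever $\mu_1$ has an absolutely continuous part, and it fails even for some sums of sinusoids with geometrically decaying amplitudes (Sec.~6). On the shared pathway, by contrast, Eq.~(\ref{eq:mc}) shows that a fixed noise is harmless exactly when its spectrum is singular.

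Reference~\cite{guan} found $1/f^\beta$ noise with $\beta\ge1$, cut off at frequency $1/N$, to be harmless. A PSD of this shape, flattened below the cutoff, lies within a power of $N$ of white noise. On a separate pathway it therefore costs as much as white noise, by Corollary~\ref{cor}(i).

Our results have three limitations. The network is linear. Theorem~\ref{th:main} is informative only if $L\ll\gamma N$, which excludes defective matrices such as the unperturbed delay line. Theorems~\ref{th:es} and~\ref{th:harm} concern an ideal readout, as does the analytical solution of Ref.~\cite{guan}. For a noisy readout, one must include that noise in $R$ and use Theorem~\ref{th:main}.

\textit{Summary}.---We have shown that an input and an arbitrary external noise divide the eigenvalues of a linear RNN between them, and that the input is remembered as if the network consisted of its own share alone. The division maximizes a product of two determinants. For large networks and regular spectra it minimizes an electrostatic energy, which determines the forgetting curve. A noise on its own pathway receives a vanishing share exactly when it is superexponentially predictable.

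\clearpage
\onecolumngrid
\setcounter{secnumdepth}{2}
\renewcommand{\thesection}{\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\large\bf Supplementary materials: Arbitrary noise acts on the memory of a linear recurrent network by deleting eigenvalues}
\end{center}

Sections 1--4 prove Theorem~\ref{th:main} and Corollary~\ref{cor}. Sections 5 and 6 prove Theorems~\ref{th:es} and~\ref{th:harm}. Section 7 examines the hypotheses. Equation~(\ref{eq:L}) implies $L>1$ and $L\ge\log N$, which we use without comment.

\section{Determinants with random weights}

We first compare a covariance determinant with a sum over partitions of the modes. Such sums are the mixed determinants studied in Ref.~\cite{borcea}.

\begin{lemma}\label{lem:avg}
Let $w_1,\dots,w_d$ be independent weight vectors as in the main text, and let $C_j=\diag(V^{-1}w_j)$. For positive semidefinite $X_0,\dots,X_d$ and $J\subset[N]$, put
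\[
\mathcal D=\det\Big(X_0+\sum_{j=1}^dC_jX_jC_j^*\Big)[J],\qquad
Z=\sum_{J=I_0\sqcup\dots\sqcup I_d}\ \prod_{j=0}^d\det X_j[I_j].
\]
There is a constant $K_d$, depending only on $d$, such that
\[
\Pr(\mathcal D>e^{K_dNL}Z)\le2^{-N}N^{-4},\qquad \Pr(\mathcal D<e^{-K_dNL}Z)\le N^{-4}.
\]
\end{lemma}

\begin{proof}
Let $c\in\mathbb C^{dN}$ list the diagonal entries of the $C_j$. Apply the Cauchy--Binet formula to the rows $J$ of $(X_0^{1/2},C_1X_1^{1/2},\dots,C_dX_d^{1/2})$. It gives $\mathcal D=\sum_q|q(c)|^2$, where each minor $q$ is a homogeneous polynomial of degree at most $N$.

Let $\|q\|$ be the $\ell^2$ norm of the coefficients of $q$. Then $\|q\|^2$ is the mean of $|q(c)|^2$ when the entries of $c$ are independent and uniform on $\mathbb T$. For a diagonal matrix $C$ with such entries, expand $\det(X+CYC^*)$ in complementary minors. The minor of $CYC^*$ with rows $I$ and columns $I'$ carries the factor $\prod_{i\in I}c_i\prod_{i\in I'}\bar c_i$, whose mean vanishes unless $I=I'$. The mean of the determinant is therefore $\sum_I\det Y[I]\det X[I^c]$. Using this $d$ times gives $\sum_q\|q\|^2=Z$.

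We now pass to the actual weights. If $q$ is homogeneous of degree $n\le N$, the Cauchy--Schwarz inequality gives $|q(c)|\le\|q\|\,|c|^n$. Hence $\|q\circ U\|\le(\sqrt{dN}\,\|U\|)^n\|q\|$ for every linear map $U$. Let $\tilde q$ be $q$ written in the variables $\mathbf w=(w_1,\dots,w_d)$. Taking $U=V^{\pm1}$ in each block shows that $\|\tilde q\|=e^{O(NL)}\|q\|$. Moreover,
\[
4^{-n}\|\tilde q\|^2\le\E|\tilde q(\mathbf w)|^2\le\|\tilde q\|^2\,\E|\mathbf w|^{2n}\le e^{O(NL)}\|\tilde q\|^2 .
\]
For the first inequality, expand $\tilde q(\bar{\mathbf w}+\xi)$ in products of monic Hermite or Legendre polynomials of $\xi$. The coefficients of total degree $n$ are those of $\tilde q$. The monic polynomial of degree $k$ has squared norm $k!$ or $\prod_{j\le k}j^2/(4j^2-1)$, and both are at least $4^{-k}$.

Summing over $q$ gives $\E\mathcal D=e^{O(NL)}Z$. If $Z=0$, then $\mathcal D=0$ identically. Otherwise the first claim follows from Markov's inequality. For the second we use the Carbery--Wright inequality~\cite[Theorem 8]{carbery}: a nonzero real polynomial $f$ of degree at most $n$ satisfies $\Pr(|f|\le\varepsilon\,\E|f|)\le O(n\varepsilon^{1/n})$ under every log-concave probability measure, with an absolute constant. Apply it to $f=\mathcal D$, with $n=2N$ and $\varepsilon=e^{-K'NL}$ for a large constant $K'$.
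\end{proof}

\section{Rigidity of the optimal set}

\subsection{Green energy}

The form $(\nu,\nu')_g=\iint g\,d\nu\,d\nu'$ is an inner product on signed measures of finite energy with compact support in the open unit disk~\cite[Sec.~II.5]{saff}. If $\nu$ is supported in $|z|\le s=1-\gamma/4$, then
\begin{equation}
|\nu(\mathbb C)|\le2\gamma^{-1/2}\|\nu\|_g .
\label{eq:mass}
\end{equation}
Indeed, the uniform probability measure on $|z|=s$ has Green potential $\log(1/s)$ on $|z|\le s$, and energy $\log(1/s)\ge\gamma/4$. The Cauchy--Schwarz inequality then gives Eq.~(\ref{eq:mass}).

Following Onsager~\cite{onsager}, we smear point charges. Let $e_z$ be the uniform probability measure on the circle with center $z$ and radius $e^{-L}$. We use only centers with $|z|\le1-\gamma/2$, so Eq.~(\ref{eq:mass}) applies. The mean value property and superharmonicity give
\[
\|e_z\|_g^2=L+\log(1-|z|^2),\qquad (e_z,e_{z'})_g\le g(z,z'),
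\]
with equality in the second relation when $|z-z'|\ge2e^{-L}$. Cauchy's determinant formula now yields
\begin{equation}
\det\Big[\frac1{1-z_\alpha\bar z_\beta}\Big]_{\alpha,\beta\le k}
=\frac{\exp\big(-\sum_{\alpha\ne\beta}g(z_\alpha,z_\beta)\big)}{\prod_\alpha(1-|z_\alpha|^2)}
\le\exp\Big(kL-\Big\|\sum_\alpha e_{z_\alpha}\Big\|_g^2\Big),
\label{eq:cauchy}
\end{equation}
with equality when the points are $2e^{-L}$-separated.

For $a\in\mathbb R^N$ put $\omega_a=\sum_ia_ie_{\lambda_i}$, and write $\omega_I$ when $a$ is the indicator of $I$. The eigenvalues are $2e^{-L}$-separated by Eq.~(\ref{eq:L}). Therefore $\|\omega_a\|_g^2=a^\top Qa$, the matrix $Q$ is positive semidefinite, and
\begin{equation}
\det\Gamma[I]=\exp\big(L|I|-\|\omega_I\|_g^2\big).
\label{eq:gammaI}
\end{equation}

\subsection{Concentration for every noise}

Let $\pi$ be the probability distribution on subsets of $[N]$ proportional to $F$. It is well defined because $F([N])=\det\Gamma>0$.

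\begin{lemma}\label{lem:rigid}
Equation~(\ref{eq:mf}) has a solution $a\in[0,1]^N$. For every solution and every $T$-optimal $J$,
\[
\E_{I\sim\pi}\exp\|\omega_I-\omega_a\|_g^2\le e^{NL},\qquad \|\omega_J-\omega_a\|_g^2\le2NL+T .
\]
\end{lemma}

\begin{proof}
The right side of Eq.~(\ref{eq:mf}) maps $[0,1]^N$ continuously into itself, so Brouwer's theorem gives a solution. Define the probability distribution
\[
\pi_a(I)=\frac{\det(\Omega_aR\,\Omega_a)[I^c]}{\det(1+\Omega_aR\,\Omega_a)} .
\]
Completing the square in Eq.~(\ref{eq:gammaI}) shows that
\begin{equation}
\pi(I)=\frac{\pi_a(I)\,e^{-\|\omega_I-\omega_a\|_g^2}}{\E_{I'\sim\pi_a}e^{-\|\omega_{I'}-\omega_a\|_g^2}} .
\label{eq:tilt}
\end{equation}
Under $\pi_a$, the set $I$ is a determinantal process with the Hermitian kernel $\Pi=(1+\Omega_aR\,\Omega_a)^{-1}$~\cite[Sec.~2]{kulesza}. That is, $\Pr(I\supset I')=\det\Pi[I']$. By Eq.~(\ref{eq:mf}), its indicator has mean $a$. Its covariance matrix is $\diag(\Pi_{ii})-(|\Pi_{ik}|^2)_{i,k}$. The subtracted matrix is positive semidefinite by the Schur product theorem, so the covariance is at most the identity. Hence
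\[
\E_{I\sim\pi_a}\|\omega_I-\omega_a\|_g^2\le\tr Q\le NL .
\]
By Jensen's inequality, the denominator in Eq.~(\ref{eq:tilt}) is at least $e^{-NL}$. This proves the first bound. The second follows from it, because $\pi(J)\ge2^{-N}e^{-T}$.
\end{proof}

\section{Angles between two subnetworks}

Identify $\ell^2$ sequences of delays with the Hardy space $H^2$ of the disk, so that delay $\tau$ corresponds to $z^\tau$. Let $H$ be the matrix with entries $\lambda_i^\tau$, and let $H_I$ consist of its rows in $I$. Then $(Hf)_i=f(\lambda_i)$ and $HH^*=\Gamma$. The kernel of $H_I$ is $B_IH^2$, where
\[
B_I(z)=\prod_{i\in I}\frac{z-\lambda_i}{1-\bar\lambda_iz}.
\]
Let $\cK_I$ be its orthogonal complement, which is spanned by the functions $1/(1-\bar\lambda_iz)$ with $i\in I$. Let $P_I$ be the orthogonal projection onto $\cK_I$. The reproducing kernel of $\cK_I$ is $(1-B_I(z)\overline{B_I(z')})/(1-z\bar z')$. Its diagonal at $z=e^{i\theta}$ is
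\begin{equation}
\kappa_I(z)=\frac d{d\theta}\arg B_I(z)=\sum_{i\in I}\frac{1-|\lambda_i|^2}{|z-\lambda_i|^2}\le\frac{2N}\gamma .
\label{eq:kappa}
\end{equation}

The next lemma shows that sets which are close in Green energy span nearly the same space. The idea of bounding products of Hankel singular values by energies comes from the work of Parfenov~\cite{parfenov} and Prokhorov~\cite{prokhorov} on rational approximation.

\begin{lemma}\label{lem:angle}
Let $I,J\subset[N]$, $\ell\ge0$ and $Y=1+e^\ell(1-P_J)$. Then
\[
\frac{\det(H_IYH_I^*)}{\det\Gamma[I]}\le\exp\Big(3NL+\tfrac12\big(\|\omega_I-\omega_J\|_g+\ell/\sqrt\gamma\big)^2\Big).
\]
\end{lemma}

\begin{proof}
Let $s_1\ge s_2\ge\cdots$ be the singular values of $1-P_J$ restricted to $\cK_I$. Since $H_I^*\Gamma[I]^{-1/2}$ is an isometry onto $\cK_I$, the left side equals
\[
\prod_j(1+e^\ell s_j^2)\le2^N\max_{0\le k\le|I|}e^{\ell k}(s_1\cdots s_k)^2 .
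\]
Fix $k\ge1$ with $s_k>0$. The singular value decomposition gives orthonormal $f_1,\dots,f_k\in\cK_I$ and orthonormal $h_1,\dots,h_k\in H^2$ such that
\[
s_1\cdots s_k=\det\Big[\int B_Jh_\alpha\bar f_\beta\,dm\Big].
\]
Because $f_\beta\perp B_IH^2$, the boundary functions $\tilde f_\beta=\bar zB_I\bar f_\beta$ belong to $H^2$. They are also orthonormal. The function $B_J/B_I$ is analytic in $1-\gamma<|z|\le1$, so
\[
\int B_Jh_\alpha\bar f_\beta\,dm=\frac1{2\pi i}\oint_{|z|=1-\gamma/2}\frac{B_J}{B_I}\,h_\alpha\tilde f_\beta\,dz .
\]
Andr\'eief's identity then gives
\[
s_1\cdots s_k=\frac1{k!}\oint\!\cdots\!\oint\det[h_\alpha(z_\beta)]\,\det[\tilde f_\alpha(z_\beta)]\prod_{\beta=1}^k\frac{B_J(z_\beta)}{B_I(z_\beta)}\frac{dz_\beta}{2\pi i}.
\]

By Bessel's inequality, the squared modulus of each determinant in the integrand is at most the Cauchy determinant in Eq.~(\ref{eq:cauchy}). On the contour $|z-\lambda_i|\ge\gamma/2\ge2e^{-L}$, so $\log|B_J(z)/B_I(z)|=(e_z,\omega_I-\omega_J)_g$. Choose points that maximize the modulus of the integrand, and let $\nu=\sum_\beta e_{z_\beta}$. Then
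\[
\log(s_1\cdots s_k)\le kL-\|\nu\|_g^2+(\nu,\omega_I-\omega_J)_g .
\]
Equation~(\ref{eq:mass}) gives $k\le2\|\nu\|_g/\sqrt\gamma$. With $y=\|\omega_I-\omega_J\|_g+\ell/\sqrt\gamma$, we conclude that
\[
\log\big(e^{\ell k}(s_1\cdots s_k)^2\big)\le2kL+2y\|\nu\|_g-2\|\nu\|_g^2\le2NL+y^2/2 .
\]
The same bound is trivial for $k=0$, and $2^N\le e^{NL}$.
\end{proof}

\section{The derivation of the deletion law}

All implied constants in this section are absolute. Fix a $T$-optimal set $J$, and put
\[
\Theta=NL+T,\qquad \ell=\sqrt{\gamma\Theta},\qquad n_*=\Theta/\ell=\sqrt{\Theta/\gamma}.
\]
Write $P=P_J$, $P^\perp=1-P$ and $\cK=\cK_{[N]}$. The matrix $C=\diag(V^{-1}w)$ is almost surely invertible, so $CH$ maps $\cK$ bijectively onto $\mathbb C^N$. The operators below act on the $N$-dimensional space $\cK$.

\subsection{External noise alone}

For a positive operator $Y$, let $G(Y)=R+CHYH^*C^*$. When $v=0$, the vector $V^{-1}x_t$ has covariance $G(1)$, and its covariance with $u_{t-\tau}$ is $CHz^\tau$. The MF is then the diagonal, in the basis $z^\tau$, of
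\[
A_0=H^*C^*G(1)^{-1}CH,\qquad 0<A_0\le1\text{ on }\cK .
\]

We perturb the determinant in two directions, $Y_1=1+e^\ell P^\perp$ and $Y_2=e^{-\ell}$. Apply Lemma~\ref{lem:avg} with $d=1$ to bound $\det G(1)$ from below, and $\det G(Y_1)$ and $\det G(Y_2)$ from above. With probability at least $1-3N^{-4}\ge1-N^{-2}$, both choices of $Y$ satisfy
\begin{equation}
\det\big(1+(Y-1)A_0\big)=\frac{\det G(Y)}{\det G(1)}\le e^{O(NL)}\,\E_{I\sim\pi}\frac{\det(H_IYH_I^*)}{\det\Gamma[I]} .
\label{eq:ratio}
\end{equation}
We work on this event.

Let $y_I=\|\omega_I-\omega_J\|_g$. The triangle inequality and Lemma~\ref{lem:rigid} give
\[
\tfrac12(y_I+\sqrt\Theta)^2\le\|\omega_I-\omega_a\|_g^2+(\sqrt{2\Theta}+\sqrt\Theta)^2,
\qquad\text{so}\qquad
\E_{I\sim\pi}\,e^{(y_I+\sqrt\Theta)^2/2}\le e^{7\Theta}.
\]
For $Y_1$, the ratio inside the expectation in Eq.~(\ref{eq:ratio}) is bounded by Lemma~\ref{lem:angle}, with $\ell/\sqrt\gamma=\sqrt\Theta$. For $Y_2$ the ratio is $e^{-\ell|I|}$, and Eq.~(\ref{eq:mass}) gives $\ell(|J|-|I|)\le2y_I\sqrt\Theta\le(y_I+\sqrt\Theta)^2/2$. Therefore
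\begin{equation}
\det(1+e^\ell P^\perp A_0P^\perp)\le e^{O(\Theta)},\qquad
\det(1-A_0+e^{-\ell}A_0)\le e^{O(\Theta)-\ell|J|}.
\label{eq:two}
\end{equation}

Put $\varepsilon=e^{-20L}$. Let $n_1$ be the number of eigenvalues of $P^\perp A_0P^\perp$ above $\varepsilon$, and let $n_2$ be the number of eigenvalues of $A_0$ above $1-\varepsilon$. The two determinants in Eq.~(\ref{eq:two}) are at least $e^{\ell n_1}\varepsilon^N$ and $e^{-\ell n_2}\varepsilon^N$, respectively. Since $\varepsilon^{-N}\le e^{20\Theta}$,
\begin{equation}
n_1=O(n_*),\qquad n_2\ge|J|-O(n_*).
\label{eq:counts}
\end{equation}

Call an operator \emph{negligible} if it is the sum of an operator of rank $O(n_*)$ and an operator of norm $O(\sqrt\varepsilon)$. By the first bound in Eq.~(\ref{eq:counts}), $A_0^{1/2}P^\perp$ is negligible. Hence so is
\[
A_0-PA_0P=A_0P^\perp+P^\perp A_0P .
\]
By the second bound and Weyl's inequalities, $PA_0P$ has at least $|J|-O(n_*)$ eigenvalues that are at least $1-O(\sqrt\varepsilon)$. Since $0\le PA_0P\le P$ and $P$ has rank $|J|$, the operator $P-PA_0P$ is negligible. We conclude that $A_0-P$ is negligible.

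\subsection{Adding the shared noise}

Let $\mathsf S$ be the operator on $\cK$ with quadratic form $\int|f|^2d\mu$. Then $H\mathsf SH^*=\Gamma_\mu$, and Eq.~(\ref{eq:kappa}) gives $\|\mathsf S\|\le2Nr/\gamma\le e^{3L}$. For $0\le X\le1$ define
\[
\Phi(X)=X(1+\mathsf SX)^{-1}=X^{1/2}(1+X^{1/2}\mathsf SX^{1/2})^{-1}X^{1/2},\qquad 0\le\Phi(X)\le1 .
\]
The state covariance is now $G(1+\mathsf S)$, so the MF is the diagonal of $(A_0^{-1}+\mathsf S)^{-1}=\Phi(A_0)$. The operator $\Phi(P)$ is the inverse of the compression of $1+\mathsf S$ to $\cK_J$, extended by zero. It equals $H_J^*(\Gamma[J]+\Gamma_\mu[J])^{-1}H_J$, whose diagonal is $M_J$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We have
\[
\Phi(A_0)-\Phi(P)=(1+A_0\mathsf S)^{-1}(A_0-P)(1+\mathsf SP)^{-1}.
\]
The identity $(1+\mathsf SX)^{-1}=1-\mathsf S\Phi(X)$ and its adjoint bound the norm of each outer factor by $2e^{3L}$. Since $A_0-P$ is negligible, all but $O(n_*)$ singular values of $\Phi(A_0)-\Phi(P)$ are $O(e^{-4L})$. There are at most $N$ nonzero singular values, and none exceeds $1$. The trace norm is therefore $O(n_*)$. It bounds the sum of the moduli of the diagonal entries, which proves Eq.~(\ref{eq:main}).
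\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) Replacing $R$ by $R'$ multiplies each $F(I)$ by a factor between $s^{-N}$ and $s^N$. A maximizer for $R$ is thus $(2N\log s)$-optimal for $R'$. Apply Theorem~\ref{th:main} twice with this set.

(ii) For $v=0$ we have $\sum_\tau M_J(\tau)=\tr P_J=|J|$. For a maximizer $J$, Lemma~\ref{lem:rigid} and Eq.~(\ref{eq:mass}) give $\big||J|-\sum_ia_i\big|\le2\sqrt{2NL/\gamma}$.
\end{proof}

\section{The electrostatic limit}

In this section and the next, the networks are convergent and the noise has the form~(\ref{eq:paths}). Constants may depend on $\gamma$, $d$ and the fixed spectral measures. Energy problems constrained by a limiting distribution of points go back to Rakhmanov~\cite{rakhmanov}. For the use of potential theory to bound singular values of Cauchy and Krylov matrices, see Ref.~\cite{beckermann}.

Put $\sigma_I=N^{-1}\sum_{i\in I}\delta_{\lambda_i}$, and let $\Delta$ denote the Vandermonde determinant. If $\sigma_I\to\sigma'$, then
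\begin{equation}
-N^{-2}\log|\Delta(\lambda_I)|^2\to\mathcal I(\sigma')<\infty,\qquad
-N^{-2}\log\det\Gamma[I]\to\|\sigma'\|_g^2 .
\label{eq:vdm}
\end{equation}
To see the first limit, write $-\log y=-\log\max(y,t)+\log^+(t/y)$. The first term is a continuous kernel, and the second is controlled by Eq.~(\ref{eq:ui}) as $t\to0$. The second limit then follows from Cauchy's formula.

\subsection{Reduction to a nonrandom partition}

\begin{lemma}\label{lem:part}
Let $\mu_1,\dots,\mu_d$ be arbitrary. Let $[N]=I_0\sqcup\dots\sqcup I_d$ maximize $\det\Gamma[I_0]\prod_{j\ge1}\det\Gamma_{\mu_j}[I_j]$. Then $N^{-1}\sum_\tau|M[u_{t-\tau}]-M_{I_0}(\tau)|\to0$ in probability.
\end{lemma}

\begin{proof}
Let $Z_*>0$ be the maximum. Here $R=\sum_jr_jC_j\Gamma_{\mu_j}C_j^*$. The intensities change each product by a factor $e^{o(N^2)}$, and there are $(d+1)^N$ partitions. Apply Lemma~\ref{lem:avg} with $X_0=0$, using the upper bound for all $2^N$ principal minors of $R$ and the lower bound for $\det R[I_0^c]$. With probability tending to one, $F(I)\le e^{o(N^2)}Z_*$ for all $I$, and $F(I_0)\ge e^{-o(N^2)}Z_*$. Thus $I_0$ is $o(N^2)$-optimal. Condition on $w_1,\dots,w_d$ and apply Theorem~\ref{th:main}.
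\end{proof}

\subsection{Minors of a regular noise}

\begin{lemma}\label{lem:gram}
If $\mu_1$ is regular with support $E$ and $\sigma_I\to\sigma'$, then $-N^{-2}\log\det\Gamma_{\mu_1}[I]\to\mathcal G_E(\sigma')$.
\end{lemma}

\begin{proof}
Let $n=|I|$ and $q(z)=\prod_{i\in I}(z-\lambda_i)$. The identities of Andr\'eief and Cauchy give
\begin{equation}
\det\Gamma_{\mu_1}[I]=\frac{|\Delta(\lambda_I)|^2}{n!}\int\frac{|\Delta(z_1,\dots,z_n)|^2}{\prod_\alpha|q(z_\alpha)|^2}\,d\mu_1^{\otimes n}.
\label{eq:heine}
\end{equation}

We claim that $\max_E|f|\le e^{o(N)}\|f\|_{L^2(\mu_1)}$, uniformly over $f=h/q$ with $\deg h<n$. Normalize $\max_E|f|=1$. The Bernstein--Walsh inequality gives $|h|\le(2/\cp E)^n\max_E|h|$ on the unit disk. Hence $|f|\le e^{O(N)}$ on $|z|=1-\gamma/2$. By Cauchy's estimates, the first $O(N)$ terms of the expansion of $f$ in powers of $1/z$ approximate $f$ on $\mathbb T$ within $e^{-N}$. Multiply this truncation by a power of $z$ and use regularity. This gives $1-e^{-N}\le e^{o(N)}(\|f\|_{L^2(\mu_1)}+e^{-N})$, which proves the claim.

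Applying the claim in one variable after another shows that the integral in Eq.~(\ref{eq:heine}) is $e^{o(N^2)}$ times the maximum of its integrand over $E^n$. If $|\sigma'|=0$, this maximum is $e^{O(n^2)}=e^{o(N^2)}$, because $\cp E>0$.

If $|\sigma'|>0$, note that $N^{-1}\log|q(z)|\to\int\log|z-\lambda|\,d\sigma'(\lambda)$ uniformly on $\mathbb T$. The weighted Fekete theorem~\cite[Sec.~III.1]{saff} states that, for continuous $\varphi$ on $E$,
\[
-\frac1{n^2}\log\max_{E^n}|\Delta(z)|^2e^{-2n\sum_\alpha\varphi(z_\alpha)}\to\min_{|\nu|=1}\Big\{\mathcal I(\nu)+2\int\varphi\,d\nu\Big\},
\]
where $\nu$ ranges over positive measures on $E$. In both cases, $-N^{-2}$ times the logarithm of our maximum tends to
\[
\min_{|\nu|=|\sigma'|}\Big\{\mathcal I(\nu)+2\iint\log|z-\lambda|\,d\nu(z)\,d\sigma'(\lambda)\Big\}.
\]
Adding the first limit in Eq.~(\ref{eq:vdm}) gives $\mathcal G_E(\sigma')$.
\end{proof}

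\subsection{MF of a large subnetwork}

The next lemma is of Szeg\H{o} type~\cite{ninness,strouse}. We include a proof because we need individual delays and an arbitrary measure $\mu$.

\begin{lemma}\label{lem:szego}
If $\sigma_J\to\sigma_0$, then $s\mapsto M_J(\lfloor sN\rfloor)$ converges in $L^1(0,\infty)$ to the function $\mathcal M$ of Eqs.~(\ref{eq:p}) and~(\ref{eq:curve}).
\end{lemma}

\begin{proof}
Write $B=B_J$, $P=P_J$, $\kappa=\kappa_J$ and $\phi=1/(1+S)$, and regard all operators as acting on $L^2(m)$. By Eq.~(\ref{eq:kappa}), $\kappa/N\to p$ uniformly and $d\kappa/d\theta=O(N)$.

We first compare $\Phi(P)$ with $P\phi P$. For $f\in\cK_J$,
\[
\int\bar f\,\Phi(P)f\,dm=\max_{h\in\cK_J}\Big\{2\,\mathrm{Re}\int\bar hf\,dm-\int|h|^2\,d(m+\mu)\Big\}.
\]
Dropping the singular part of $\mu$ and maximizing pointwise gives $\Phi(P)\le P\phi P$.

For a lower bound, let $\psi$ be a real trigonometric polynomial of degree $k$. The space $\cK_J$ consists of the polynomials of degree less than $|J|$ divided by $\prod_{i\in J}(1-\bar\lambda_iz)$. Hence $\psi f\in\cK_J$ for all $f$ in a subspace of codimension at most $2k$. Take $h=\psi f$ and sum over an orthonormal basis of that subspace:
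\[
\tr\Phi(P)\ge2\int\psi\kappa\,dm-\int\psi^2\kappa\,d(m+\mu)-4k\max|\psi| .
\]
Divide by $N$ and let $N\to\infty$. Then let $\psi\to dm/d(m+\mu)$ in $L^2(m+\mu)$. This gives $\liminf N^{-1}\tr\Phi(P)\ge\int\phi p\,dm$. On the other hand, $N^{-1}\tr P\phi P=N^{-1}\int\phi\kappa\,dm\to\int\phi p\,dm$. The positive operator $P\phi P-\Phi(P)$ therefore has trace $o(N)$.

It remains to find the diagonal of $P\phi P$. Fix $s>0$ with $m\{p=s\}=0$, and let $\tau=\lfloor sN\rfloor$. If $P_+$ is the projection onto $H^2$, then $Pz^\tau=z^\tau-BP_+(\bar Bz^\tau)$. The phase of $\bar Bz^{\tau-j}$ has derivative $\tau-\kappa-j$.

Let $\chi$ be smooth with compact support in $\{p>s\}$. For $j\ge0$ and large $N$, that derivative has modulus at least a constant times $N+j$ on the support. One integration by parts shows that the $j$th Fourier coefficient of $\chi\bar Bz^\tau$ is $O(1/(N+j))$. Thus $P_+(\chi\bar Bz^\tau)\to0$ in $L^2$. In the same way, $(1-P_+)(\chi\bar Bz^\tau)\to0$ if $\chi$ is supported in $\{p<s\}$.

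Approximating the indicators of the two sets in $L^2$, we obtain $\|Pz^\tau-1_{\{p>s\}}z^\tau\|_2\to0$. The diagonal entry $\int\phi|Pz^\tau|^2dm$ therefore tends to $\mathcal M(s)$ for almost every $s$. These functions of $s$ are nonnegative, and their integrals tend to $\int\phi p\,dm=\int\mathcal M\,ds$. Scheff\'e's lemma gives convergence in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:es}]
Every decomposition $\sigma=\sigma_0'+\dots+\sigma_d'$ is a limit of partitions of the eigenvalues. To construct them, cut the disk into small cells with $\sigma$-null boundaries, divide the eigenvalues of each cell in the proportions given by the $\sigma_j'$, and let the mesh tend to zero slowly.

Take the maximizing partitions of Lemma~\ref{lem:part}. By Eq.~(\ref{eq:vdm}) and Lemma~\ref{lem:gram}, every subsequential limit of $(\sigma_{I_0},\dots,\sigma_{I_d})$ minimizes $\mathcal E$. In particular, a minimizer exists.

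The form $\mathcal I$ is nonnegative on signed measures of finite energy and total mass zero, so each $\mathcal G_E$ is convex. The term $\|\sigma_0\|_g^2$ is strictly convex. All minimizers therefore share the same $\sigma_0$, and $\sigma_{I_0}\to\sigma_0$. Lemmas~\ref{lem:part} and~\ref{lem:szego} give the convergence of the MF. Integration over $s$ gives Eq.~(\ref{eq:mc}).
\end{proof}

\subsection{Narrow bands}

Let $d=1$ and $U(z)=\int g(z,\lambda)\,d\sigma(\lambda)$. Suppose that the $\sigma$-essential supremum $U_*$ of $U$ is finite. Put $\Lambda=\log(1/\cp E_1)$. We show that the minimizer satisfies $\Lambda|\sigma_1|\to U_*$ as $\Lambda\to\infty$.

For any decomposition, write $\alpha=|\sigma_1|$. Since $\sigma_1$ stays at distance at least $\gamma$ from $\mathbb T$, we have $\mathcal G_{E_1}(\sigma_1)=\mathcal I(\sigma_1)+(\Lambda+O(1))\alpha^2$. Hence
\[
\mathcal E-\|\sigma\|_g^2=-2\int U\,d\sigma_1+\|\sigma_1\|_g^2+\mathcal I(\sigma_1)+(\Lambda+O(1))\alpha^2
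\ge-2U_*\alpha+(\Lambda-O(1))\alpha^2 .
\]
For an upper bound on the minimum, fix $\varepsilon>0$. Take $\sigma_1$ of mass $U_*/\Lambda$, proportional to the restriction of $\sigma$ to $\{U>U_*-\varepsilon\}$. This is admissible for large $\Lambda$, and it gives $\Lambda(\mathcal E-\|\sigma\|_g^2)\le-U_*^2+2\varepsilon U_*+o(1)$. Comparing the two bounds shows that $\limsup(\Lambda\alpha-U_*)^2\le2\varepsilon U_*$ at the minimizer. Now let $\varepsilon\to0$.

The arc $|\theta|\le b$ has capacity $\sin(b/2)$. For the uniform measure on the circle of radius $\rho$, $U_*=\log(1/\rho)$. For the uniform measure on the disk, $U_*=U(0)=\log(1/\rho)+1/2$. This proves Eq.~(\ref{eq:narrow}).

\section{Harmless noise}

The errors $1=\epsilon_0\ge\epsilon_1\ge\cdots$ are the smallest squared norms in $L^2(\mu_1)$ of monic polynomials of the respective degrees. Heine's formula for the Toeplitz determinant reads
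\begin{equation}
D_n=\prod_{k<n}\epsilon_k=\frac1{n!}\int|\Delta(z_1,\dots,z_n)|^2\,d\mu_1^{\otimes n}\le1 .
\label{eq:Dn}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:harm}]
By Lemma~\ref{lem:part}, $\Msumu=N-|I_1|+o(N)$ in probability, where $I_1$ maximizes
\[
\Psi(J)=\log\frac{\det\Gamma[J^c]\,\det\Gamma_{\mu_1}[J]}{\det\Gamma}.
\]
Let $n=|J|$ and $X(J)=\sum_{i\in J,\,k\notin J}g(\lambda_i,\lambda_k)$. Cauchy's formula gives $\det\Gamma=\det\Gamma[J]\det\Gamma[J^c]\,e^{-2X(J)}$. Use Eq.~(\ref{eq:heine}) for both $\mu_1$ and $m$, together with $\gamma\le|z-\lambda_i|\le2$. This gives $\det\Gamma_{\mu_1}[J]=D_n\det\Gamma[J]\,e^{O(n^2)}$. Thus
\begin{equation}
\Psi(J)=2X(J)+\log D_n+O(n^2).
\label{eq:psi}
\end{equation}
On the disk of radius $1-\gamma$, the function $g$ is bounded below by a constant $c>0$. For every $t\in(0,1)$ we therefore have
\[
c\,n(N-n)\le X(J)\le nN\log\frac2t+\sum_{i\ne k}\log^+\frac t{|\lambda_i-\lambda_k|}.
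\]
By Eq.~(\ref{eq:ui}), $X(J)=O(N^2)$ always, and $X(J)=o(N^2)$ if $n=o(N)$.

Suppose that $\epsilon_n^{1/n}\to0$. Then $n^{-2}\log D_n\to-\infty$. Since $\Psi(I_1)\ge\Psi(\emptyset)=0$, Eq.~(\ref{eq:psi}) forces $|I_1|=o(N)$.

Otherwise there is a constant $K'$ with $\epsilon_n\ge e^{-K'n}$ for infinitely many $n$. For those $n$, monotonicity gives $D_n\ge e^{-K'n^2}$. Take $N=qn$ for a sufficiently large fixed integer $q$. Every $J$ of size $n$ then satisfies
\[
\Psi(J)\ge\big(2c(q-1)-K'-O(1)\big)n^2\ge N^2/q^2 .
\]
Sets of size $o(N)$ have $\Psi\le o(N^2)$. Hence $|I_1|/N$ stays bounded away from zero along this sequence of $N$.
\end{proof}

We now verify the examples in the main text. The relation between prediction errors and capacity is classical; see Ref.~\cite{babayan} and the references there.

If $\cp E_1=0$, there are monic polynomials of degree $n$ whose maximum modulus on $E_1$ is $o(1)^n$. Hence $\epsilon_n^{1/n}\to0$.

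To show that a noise is harmful, it suffices to prove $D_n\ge e^{-O(n^2)}$. If $\mu_1$ has an absolutely continuous part, it dominates a multiple of a probability measure $\nu$ with bounded density. Jensen's inequality gives $\int|\Delta|^2d\nu^{\otimes n}\ge e^{-n(n-1)\mathcal I(\nu)}$, which is enough.

Finally, let $\mu_1$ give mass $2^{-|k|}/3$ to $z_k=e^{2\pi ik\vartheta}$ for each $k\in\mathbb Z$, where $\vartheta$ is the golden ratio. The points $z_1,\dots,z_n$ are separated by a constant times $1/n$. Thus $\prod_{k\le n,\,k\ne j}|z_j-z_k|\ge e^{-O(n)}$ for each $j\le n$. These points alone contribute at least $e^{-O(n^2)}$ to Eq.~(\ref{eq:Dn}).

\section{Further discussion}

\subsection{Convergent networks}

Fix $0<\rho<1$. The ring network is $\rho$ times a cyclic shift. It has a unitary $V$ and equally spaced eigenvalues. It is therefore convergent, with $\sigma$ uniform on $|z|=\rho$.

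A dense random network has i.i.d.\ centered Gaussian or uniform entries of variance $\rho^2/N$. Let $\sigma$ be uniform on $|z|\le\rho$. Three facts hold with probability tending to one. The spectral radius is below $(1+\rho)/2$~\cite{geman}. The inverse gaps and the eigenvector condition number are at most a fixed power of $N$~\cite[Theorems 1.6 and 1.7]{banks}. The masses that $\sigma_{[N]}$ and $\sigma$ give to any disk differ by at most $N^{-1/4}$~\cite[Theorem 6]{gotze}.

On this event, at most $N(y^2/\rho^2+N^{-1/4})$ eigenvalues lie within distance $y$ of a given one. Integrate this bound against $dy/y$ from the minimum gap to $t$. The normalized sum in Eq.~(\ref{eq:ui}) is then $O(t^2+N^{-1/4}\log N)$. Every sequence of matrices chosen from these events is thus convergent, and Theorems~\ref{th:es} and~\ref{th:harm} hold in probability over $W$ as well.

\subsection{The hypotheses of the deletion law}

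Some randomness of $w$ relative to the noise is necessary. If $\eta_t=wv'_t$ with $v'$ white and $v=0$, the MC is $N/(1+\langle v'^2\rangle)$~\cite{guan}, which depends on the intensity. Very little randomness is needed, however. The vector $\bar w$ may be a noise weight vector multiplied by any fixed power of $N$, and $L$ remains $O(\log N)$. An inverse polynomial mismatch between the two pathways thus already makes the intensity irrelevant.

The factor $\gamma^{-1/2}$ cannot be replaced by a smaller power of $1/\gamma$. Take the ring with $\gamma=1/N$ and $\rho=1-\gamma$, with Gaussian weights, $\bar w=0$ and $v=0$. The eigenvalues of $\Gamma$ are $N\rho^{2k}/(1-\rho^{2N})$ for $0\le k<N$, and they lie within a factor $16$ of one another. Let $R$ be $\|\Gamma\|$ times the identity. Then $J=\emptyset$ maximizes $F$, while
\[
\Msumu\ge\sum_i\frac{|C_{ii}|^2}{16+|C_{ii}|^2}.
\]
With high probability the right side is of order $N=\sqrt{N/\gamma}$. Equation~(\ref{eq:main}) is therefore sharp here up to the factor $\sqrt L$. We do not know whether the order $\sqrt N$ is optimal when $\gamma$ is fixed.

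\end{document}
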